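# Approximation Schemes for Deal Splitting and Covering Integer Programs with Many Goods and Bounded Margin Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of filling an order for $R$ goods at minimum cost from $n$ packages, each available in a limited number of copies. This is the *covering integer program with multiplicity constraints (CIP)*. Shachnai, Shmueli and Sayegh gave a polynomial time approximation scheme (PTAS) for fixed $R$.

We show that the number of goods can be replaced by a parameter which may be far smaller. The *margin dimension* $\dim_\gamma(A)$ of the constraint matrix $A$ is the largest number of packages whose values can be varied independently, over intervals of length $\gamma$ inside $[0,1]$, by assigning non-negative values to the goods. It never exceeds the rank of $A$, and for each $\gamma$ it is bounded on natural families of unbounded rank. For arbitrary $R$, we give a deterministic $(1+\varepsilon)$-approximation algorithm that violates no constraint. Its running time is $n^{O((D/\varepsilon)\log(2D/\varepsilon))}$ times a polynomial in the input size, where $D=\dim_{\kappa\varepsilon}(A)$ and $\kappa>0$ is an absolute constant.

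We also prove a converse. Assume that 3SAT with $N$ clauses cannot be solved in time $2^{\sqrt N\,\mathrm{polylog}\,N}$. Then a class of matrices that is closed under deleting columns and taking non-negative combinations of rows admits a PTAS if and only if its margin dimension is bounded for every $\gamma>0$.

## 1 Introduction

A buyer who runs a reverse auction has to divide an order among competing offers. The order consists of $b_j$ units of the $j$-th good, $1\le j\le R$. In *deal splitting with packages (DSP) of bounded multiplicity* [SSS-04], the sellers together offer $n$ packages. Package $i$ contains $a_{ij}$ units of good $j$, costs $c_i$, and is available in $d_i$ copies. Let $A$ be the $R\times n$ matrix whose $i$-th column is $a_i=(a_{i1},\ldots,a_{iR})$. The buyer has to solve the *covering integer program with multiplicity constraints*

$$
(\mathrm{CIP})\qquad \min\{c\cdot x:\ Ax\ge b,\ \ 0\le x\le d,\ \ x\in\mathbb Z^n\}.
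$$

All data are non-negative integers. We allow $d_i=\infty$, so the unbounded problem $\mathrm{CIP}_\infty$ is included. We denote the optimal cost by $OPT$ and the input size by $|I|$, and we assume that $n\ge2$ and $A\ne0$.

For arbitrary $R$ the problem contains set cover. For fixed $R$, Shachnai, Shmueli and Sayegh [SSS-04] obtained a PTAS whose exponent is $O(R/\varepsilon)$. Their analysis rests on the fact that a basic solution of the linear relaxation has $O(R)$ fractional variables, all of which can be rounded up.

An order may, however, involve many goods that are closely related. A buyer of servers may require a certain throughput on each of many workloads, where all throughputs are governed by a few hardware attributes. A buyer who faces uncertain yields may require the order to be filled in each of many scenarios. The matrix can then have full rank, and every variable of a basic solution can be fractional (see Appendix A). We ask what should take the place of $R$ in such instances.

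Assign a value $w_j\ge0$ to one unit of each good. Package $i$ then has value $w\cdot a_i$. The resulting *value vectors* form the cone

$$
V=\{A^Tw:\ w\in\mathbb R^R_{\ge0}\}\subseteq\mathbb R^n_{\ge 0}.
$$

For $0<\gamma\le1$, call a set $S$ of packages *$\gamma$-free* if the projection of $V$ on the coordinates in $S$ contains a cube

$$
\prod_{i\in S}[\theta_i,\theta_i+\gamma]\subseteq[0,1]^S .
$$

The *margin dimension* $\dim_\gamma(A)$ is the largest size of a $\gamma$-free set. It is non-increasing in $\gamma$. Since a cube has non-empty interior,

$$
1\le\dim_\gamma(A)\le \mathrm{rank}(A)\le R .
$$

### 1.1 Our Results

**An Approximation Scheme for Many Goods:** In Section 2 we give a deterministic $(1+\varepsilon)$-approximation algorithm for CIP with any number of goods (Theorem 2.7). Its running time is

$$
n^{O(h/\varepsilon)}\,|I|^{O(1)},\qquad h=\min\{R,\ D\log(2D/\varepsilon)\},\qquad D=\dim_{\kappa\varepsilon}(A),
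$$

where $\kappa>0$ is an absolute constant. All demands and multiplicity constraints are met exactly, and the algorithm does not need to know $D$. Thus $D$ replaces $R$ in the exponent of [SSS-04], at the price of a logarithmic factor.

As a consequence we obtain a PTAS, with no bound on the number of goods or on the rank, in the following cases (Section 2.4).

- The amount of every good in a package is a sum of non-negative, non-decreasing functions of a fixed number of package attributes, one function per attribute. The functions may differ from good to good.
- A fixed number of goods must be covered in arbitrarily many listed scenarios. The scenarios for each good are points of an ellipsoid, of any dimension, in which every amount stays above a fixed fraction of its nominal value.

**A Matching Hardness Result:** In Section 3 we consider classes of matrices closed under deleting columns and taking non-negative combinations of rows. If the margin dimension of such a class is unbounded for some $\gamma$, then the class admits no PTAS, unless 3SAT with $N$ clauses can be solved in time $2^{\sqrt N\,\mathrm{polylog}\,N}$ (Theorem 3.3). Under this assumption, our single algorithm is therefore a PTAS on every closed class that has one.

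Our improvement is in the range of instances that admit a PTAS. We do not improve the order of the exponent for general instances with fixed $R$, and we do not treat the price-table model of [SSS-04].

**Techniques:** The core of the analysis is a rounding theorem with additive loss $O(D\log(2D/\varepsilon))$. We round a fractional solution at random, and then move back to a nearby point which covers the order and has almost the original cost. If there is no such point, duality yields a value vector which, after shifting and clipping, correlates strongly with the random error. A small margin dimension makes this unlikely. Each such step halves the distance to integrality. A small reserve, set aside beforehand, absorbs the last fractional remainder. This argument only proves existence. To obtain an algorithm, we cut the fractional solution into groups of bounded total mass and round each group by exhaustive search.

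### 1.2 Related Work

**Fixed Dimension:** Guessing the expensive items and rounding a linear program goes back to Chandra et al. [CHW-76] and to Frieze and Clarke [FC-84]. It underlies [SSS-04], its journal version [KSSS-11], and the first two steps of our scheme. The same argument applies to matrices of fixed rank. Pritchard [P-10] turned it into a linear program with integrality gap $1+\varepsilon$, and Grobben et al. [GMY-25] extended it to mixed-integer covering programs with a fixed number of constraints. For the packing problem, Bringmann, Kulik and Węgrzycki [BKW-26] recently lowered the exponent to $\frac{R-1}{2\varepsilon}+O(R)$. In all of these results the exponent grows with $R$.

**Covering Integer Programs:** For arbitrary $R$, Kolliopoulos and Young [KY-05] gave an $O(\log R)$-approximation; see [CHS-16, CQ-19] for refinements. Randomized rounding gives ratios close to 1 for $\mathrm{CIP}_\infty$ when each demand exceeds the entries of its row by a large logarithmic factor. We make no assumption on the demands. Order structure was used in place of fixed dimension by Caprara, Kellerer and Pferschy [CKP-03] for vector bin packing. To our knowledge, neither a scheme in terms of the margin dimension nor the characterization in Section 3 has appeared before.

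**Shattering and Rounding:** The margin dimension is, up to the convention for the scale, the fat-shattering dimension [KS-94, ABCH-97] of the value vectors truncated at 1. We use the entropy bound of Mendelson and Vershynin [MV-03] for this dimension. Moving from a random point to a nearby feasible point resembles the partial coloring method of Rothvoss [R-14]. The sampling argument in Lemma 2.3 is in the spirit of Ding, Seymour and Winkler [DSW-94], and our grouping follows the linear grouping of [FL-81]. Brakensiek and Guruswami [BG-25] proved a related characterization for the sparsification of set systems, in terms of their largest identity submatrix. There, elements may be reweighted and sums are preserved only approximately. Our reduction uses blocks of about $\sqrt N$ clauses, as in birthday repetition [AIM-14].

## 2 Deal Splitting with Packages

For a non-negative vector $x$ we write $|x|=\sum_i x_i$. For a set $Y$ of packages, $\mathbf 1_Y$ is its indicator vector and $c(Y)=c\cdot\mathbf 1_Y$. Inequalities between vectors are coordinate-wise.

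### 2.1 Preliminaries

To show that a set is free, it suffices to reach beyond every corner of a cube.

**Lemma 2.1** *Let $\theta\in[0,1-\gamma]^S$. Suppose that for every $T\subseteq S$ there is $f^T\in V$ with $f^T_i\ge\theta_i+\gamma$ for $i\in T$, and $f^T_i\le\theta_i$ for $i\in S\setminus T$. Then $S$ is $\gamma$-free.*

**Proof:** Restrict all vectors to $S$. If a point $u$ of $\prod_i[\theta_i,\theta_i+\gamma]$ lies outside the convex hull of the vectors $f^T$, then some $v$ satisfies $v\cdot u>v\cdot f^T$ for all $T$. This fails for $T=\{i:v_i>0\}$. Since $V$ is convex, the lemma follows. ∎

Let $J$ be a non-empty finite set. A family $\mathcal G\subseteq[-1,1]^J$ *$\eta$-shatters* $S\subseteq J$ if there are levels $\ell_i$ such that, for every $T\subseteq S$, some $g\in\mathcal G$ has $g_i\ge \ell_i+\eta$ on $T$ and $g_i\le \ell_i$ on $S\setminus T$. We use Theorem 1 of [MV-03] for the uniform measure and one fixed radius.

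**Fact 2.2 ([MV-03])** *There are absolute constants $\eta_0\in(0,1]$ and $K_0$ with the following property. Let $D\ge1$, and suppose that $\mathcal G\subseteq[-1,1]^J$ $\eta_0$-shatters no set of more than $D$ points. Then there are at most $e^{K_0D}$ vectors in $[-1,1]^J$ such that every member of $\mathcal G$ is within distance $1/64$ of one of them, in the norm $(\frac1{|J|}\sum_{i\in J}g_i^2)^{1/2}$.*

We set $\kappa_0=\eta_0/9$ and $\kappa=\kappa_0/5$. We also use the standard maximal inequality: if $\xi$ is a vector of independent uniform signs, and $v^1,\ldots,v^M$ have Euclidean norm at most $B$, then

$$
\mathbb E\max_t\ \xi\cdot v^t\le B\sqrt{2\ln M}. \tag{1}
$$

### 2.2 Approximation Scheme

Let $\varepsilon\in(0,1]$. Feasibility is tested by taking all available copies, so assume that the instance is feasible. Number the packages so that $c_1\ge\cdots\ge c_n$. The scheme performs the following round for $k=1,2,\ldots$, until it outputs a solution.

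(i) **Guessing.** Enumerate all integer vectors $P$ with $0\le P\le d$ and $|P|\le k$. If $|P|<k$ and $AP\ge b$, record $P$ as a candidate.

(ii) **Solving the relaxation.** If $|P|=k$, let $i$ be the last index with $P_i>0$. Record as a candidate an optimal solution of the following program, if it is feasible.

$$
\begin{array}{lll}
(LP(P)) & \text{minimize} & c\cdot x\\
& \text{subject to} & Ax\ge b,\quad P\le x\le d,\\
& & x_l=P_l\quad\text{for } l<i .
\end{array}
$$

(iii) **Grouping.** Let $x$ be the cheapest candidate of the round, and let $z=x-\lfloor x\rfloor$. Scan the packages with $z_i>0$ in order, and close a group as soon as its total $z$-value reaches $k$. The remaining packages form a last group. Let $z^1,z^2,\ldots$ be the restrictions of $z$ to the groups. Thus $|z^p|<k+1$ for every group, and $|z^p|\ge k$ for every group except possibly the last.

(iv) **Rounding.** For each group $p$, find by exhaustive search a cheapest subset $Y_p$ of the group with $|Y_p|\le3k$ and $A\mathbf 1_{Y_p}\ge Az^p$. If all these sets exist, let $y=\lfloor x\rfloor+\sum_p\mathbf 1_{Y_p}$. Output $y$ if $c\cdot y\le(1+\varepsilon)\,c\cdot x$.

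### 2.3 Analysis of the Scheme

The main task is to show that Step (iv) succeeds for a small $k$. We prove four lemmas. The first provides the reserve: a single mixture of packages which dominates each of them up to a factor $O(D)$.

**Lemma 2.3** *Let $D\ge\dim_{1/2}(A)$. For every non-empty set $U$ of packages there is a probability vector $\mu$ supported on $U$ such that $a_i\le 8D\cdot A\mu$ for all $i\in U$.*

**Proof:** Let $\Lambda$ be the minimum of $|\nu|$ over the vectors $\nu\ge0$ supported on $U$ that satisfy $A\nu\ge a_i$ for all $i\in U$. If $\Lambda=0$, any $\mu$ will do. Otherwise we take $\mu=\nu/\Lambda$ for an optimal $\nu$, and it remains to show that $\Lambda\le8D$.

By linear programming duality there are $f^i\in V$, $i\in U$, with

$$
\sum_{i\in U}f^i_l\le1\quad\text{for all } l\in U,\qquad\qquad \sum_{i\in U}f^i_i=\Lambda .
$$

Put each $i\in U$ in a set $Q$ independently, with probability $f^i_i/4$. Define the *load* of $l\in U$ as $\sum_{i\in Q\setminus\{l\}}f^i_l/f^i_i$. The load is independent of the event $l\in Q$, and its expectation is at most $1/4$. Let $S$ consist of the members of $Q$ whose load is at most $1/2$. By Markov's inequality $\mathbb E|S|\ge\Lambda/8$. Fix an outcome with $|S|\ge\Lambda/8$.

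For $T\subseteq S$, the value vector $\sum_{i\in T}f^i/f^i_i$ is at least $1$ on $T$ and at most $1/2$ on $S\setminus T$. By Lemma 2.1, $S$ is $\frac12$-free. Hence $\Lambda\le8D$. ∎

We measure the distance of $x\in[0,1]^n$ from integrality by

$$
\Phi(x)=\sum_i\min\{x_i,1-x_i\}.
$$

The next lemma halves this distance.

**Lemma 2.4** *There is an absolute constant $C_0\ge1$ with the following property. Let $\delta\in(0,1]$, $D\ge\dim_{\kappa_0\delta}(A)$ and $x,c\in[0,1]^n$, and let*

$$
F\ge\max\{\Phi(x),\ C_0(D+\ln(1/\delta))\}.
$$

*Then there is $y\in[0,1]^n$, equal to $x$ wherever $x$ is integral, such that*

$$
Ay\ge Ax,\qquad |y|\le|x|+\delta F,\qquad c\cdot y\le c\cdot x+\delta F,\qquad \Phi(y)\le F/2 .
$$

**Proof:** Fix the integral coordinates of $x$, and restrict all vectors, and the cone $V$, to the other coordinates. For a vector $g$, let $\bar g$ be obtained by clipping each coordinate to $[-1,1]$. Define

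$$
\mathcal G=\{\overline{f-\alpha\mathbf 1-\beta c}\ :\ f\in V,\ \ \alpha,\beta\ge0,\ \ \alpha+\beta\le8/\delta\}.
$$

*Step 1: $\mathcal G$ has small covers.* Fix $\alpha,\beta$, and suppose that the corresponding subfamily of $\mathcal G$ $\eta_0$-shatters a set $S$ with levels $\ell_i$. Then $-1\le\ell_i$ and $\ell_i+\eta_0\le1$ for all $i\in S$. Hence the shattering inequalities also hold before clipping.

Put $\theta_i=\ell_i+\alpha+\beta c_i$. For every $T\subseteq S$, some $f\in V$ is at least $\theta_i+\eta_0$ on $T$ and at most $\theta_i$ on $S\setminus T$. Since value vectors are non-negative, $\theta_i\ge0$. Also $\theta_i+\eta_0\le1+8/\delta\le9/\delta$. After scaling by $\delta/9$, Lemma 2.1 shows that $S$ is $\kappa_0\delta$-free. Thus $|S|\le D$, and Fact 2.2 applies to the subfamily.

Rounding $\alpha$ and $\beta$ down to multiples of $1/128$ changes each coordinate by at most $1/64$, and leaves at most $(1025/\delta)^2$ pairs. Therefore, on every non-empty set $J$ of coordinates, $\mathcal G$ has a cover of radius $1/32$, in the norm of Fact 2.2, whose size is at most

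$$
M=(1025/\delta)^2e^{K_0D}.
$$

We choose $C_0$ so that the hypothesis on $F$ implies $F\ge1024\ln M$.

*Step 2: a good integral point.* Let $\sigma$ be a random 0/1 vector with independent coordinates and mean $x$. Let $\sigma'$ be an independent copy of $\sigma$, and let $J=\{i:\sigma_i\ne\sigma'_i\}$. Then

$$
\mathbb E\|x-\sigma\|_1=\mathbb E|J|=\sum_i2x_i(1-x_i)\le2F .
$$

Given $J$, the differences $\sigma'_i-\sigma_i$, $i\in J$, are independent uniform signs. Replacing $g\in\mathcal G$ by the nearest point of the cover on $J$ changes $g\cdot(\sigma'-\sigma)$ by at most $|J|/32$. By Jensen's inequality and (1),

$$
\begin{aligned}
\mathbb E\sup_{g\in\mathcal G}g\cdot(x-\sigma)
&\le\mathbb E\sup_{g\in\mathcal G}g\cdot(\sigma'-\sigma)\\
&\le\mathbb E\Big[\frac{|J|}{32}+\sqrt{2|J|\ln M}\Big]
\le\frac F{16}+2\sqrt{F\ln M}\le\frac F8 .
\end{aligned}
$$

The supremum is non-negative, since $0\in\mathcal G$. By Markov's inequality, each of the following conditions fails with probability at most $1/4$:

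$$
\|x-\sigma\|_1\le8F,\qquad\qquad g\cdot(x-\sigma)\le F/2\quad\text{for all } g\in\mathcal G. \tag{2}
$$

Fix $\sigma$ that satisfies both.

*Step 3: a feasible point near $\sigma$.* We claim that some $y$ in the unit cube satisfies the first three inequalities of the lemma, and also $\|y-\sigma\|_1\le F/2$. This suffices, since $\Phi(y)\le\|y-\sigma\|_1$.

As $\sigma$ is integral, all of these constraints are affine on the unit cube. Suppose that they have no common solution there. By Farkas' lemma, some non-negative combination of them is violated at every point of the cube. That is, there are $f\in V$ and $\alpha,\beta,\lambda\ge0$ such that, with $g=f-\alpha\mathbf 1-\beta c$,

$$
g\cdot(x-y)+\lambda\|y-\sigma\|_1>\lambda F/2+(\alpha+\beta)\delta F\qquad\text{for all $y$ in the unit cube.} \tag{3}
$$

Taking $y=x$ shows that $\lambda>0$, so we may scale to $\lambda=1$. The same choice of $y$, together with (2), gives $\alpha+\beta\le8/\delta$. Hence $\bar g\in\mathcal G$.

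Now take $y_i=1$ if $g_i>1$, $y_i=0$ if $g_i<-1$, and $y_i=\sigma_i$ otherwise. In each case

$$
g_i(x_i-y_i)+|y_i-\sigma_i|\le\bar g_i(x_i-\sigma_i).
$$

Indeed, in the first case the left side is at most $(x_i-1)+(1-\sigma_i)$. In the second it is at most $-x_i+\sigma_i$, and in the third we have equality. Summing over $i$ and using (3), we get $\bar g\cdot(x-\sigma)>F/2$. This contradicts (2). ∎

We now iterate until the vector is integral.

**Lemma 2.5** *Let $\delta\in(0,1]$ and $D=\dim_{\kappa_0\delta}(A)$. There is a number*

$$
H=O(\min\{R,\ D\log(2D/\delta)\})
$$

*such that for all $x,c\in[0,1]^n$, some subset $Y$ of the support of $x$ satisfies*

$$
A\mathbf 1_Y\ge Ax,\qquad |Y|\le|x|+2\delta|x|+H,\qquad c(Y)\le c\cdot x+2\delta|x|+H .
$$

**Proof:** The value $H=R+2$ always works. Consider the polytope of vectors $y\in[0,1]^n$ that vanish outside the support of $x$ and satisfy $Ay=Ax$, $|y|=|x|$ and $c\cdot y=c\cdot x$. A vertex has at most $R+2$ fractional coordinates, and we round them up.

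For the other bound, let $G=C_0D$ and $G'=C_0(D+\ln(1/\delta))$. By monotonicity, $D\ge\dim_{\kappa_0}(A)\ge\dim_{1/2}(A)$. Hence Lemma 2.3 applies, and Lemma 2.4 applies both with parameter $\delta$ and with parameter $1$.

*Reducing the distance to $G$.* As long as the current vector has $\Phi>G$, apply Lemma 2.4 with $F=\Phi$. Use the parameter $\delta$ if $F\ge G'$, and the parameter $1$ otherwise. Each step at least halves $F$. We therefore reach a vector $x'$, supported within the support of $x$, such that $\Phi(x')\le G$, $Ax'\ge Ax$, and

$$
|x'|\le|x|+2\delta|x|+2G',\qquad c\cdot x'\le c\cdot x+2\delta|x|+2G' .
$$

Let $Y_0=\{i:x'_i>1/2\}$. Then $|Y_0|\le|x'|+G$ and $c(Y_0)\le c\cdot x'+G$. Let $z$ be the restriction of $x'$ to $U=\{i:0<x'_i\le1/2\}$, so that $|z|\le G$. It remains to cover $Az$ by a small subset of $U$. We may assume that $U\neq\emptyset$.

*Covering the remainder.* Take $\mu$ from Lemma 2.3, and put $u^0=z+\mu/2$. Then $u^0\in[0,1]^U$ and $|u^0|\le2G$.

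Given $u^{t-1}\in[0,1]^U$ with $|u^{t-1}|\le2G$, apply Lemma 2.4 to it with parameter $1$ and $F=2G$. We get $y$ with $Ay\ge Au^{t-1}$, $|y|\le4G$ and $\Phi(y)\le G$. Let $B_t=\{i:y_i>1/2\}$. Let $u^t$ be zero on $B_t$ and equal to $2y$ elsewhere. Then

$$
|B_t|\le8G,\qquad u^t\in[0,1]^U,\qquad|u^t|\le2G,\qquad Au^{t-1}\le A\mathbf 1_{B_t}+\tfrac12Au^t .
$$

A coordinate that is zero stays zero, so the sets $B_t$ are disjoint subsets of $U$. Let $s=\lceil\log_2(32GD)\rceil$ and $B=B_1\cup\cdots\cup B_s$. By the choice of $\mu$, we have $Au^s\le16GD\cdot A\mu$. Therefore

$$
Az+\tfrac12A\mu=Au^0\le A\mathbf 1_B+2^{-s}Au^s\le A\mathbf 1_B+\tfrac12A\mu ,
$$

and so $A\mathbf 1_B\ge Az$. The set $Y=Y_0\cup B$ satisfies the lemma with

$$
H=2G'+G+8Gs=O(D\log(2D)+\log(1/\delta)).\qquad ∎
$$

From now on $\delta=\varepsilon/5$, so that $D=\dim_{\kappa\varepsilon}(A)$, and $H$ is the number given by Lemma 2.5. The costs are again arbitrary non-negative numbers.

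**Lemma 2.6** *Let $k\ge H/\delta$ be a positive integer, and apply the grouping and rounding of Steps (iii) and (iv) to any vector $x\ge0$. Then all the sets $Y_p$ exist, and*

$$
c\cdot y\le c\cdot x+\varepsilon\,(km_1+c\cdot z),
$$

*where $m_1$ is the largest cost of a package with $z_i>0$ (and $m_1=0$ if $z=0$).*

**Proof:** Let $m_p$ be the largest cost in group $p$. Apply Lemma 2.5 to $z^p$, with the costs of the group divided by $m_p$ and all other costs set to zero. If $m_p=0$, use zero costs throughout. We have

$$
2\delta|z^p|+H\le2\delta(k+1)+\delta k\le5\delta k=\varepsilon k .
$$

Hence the group has a subset that covers $Az^p$, has at most $k+1+\varepsilon k\le3k$ members, and costs at most $c\cdot z^p+\varepsilon km_p$.

For $p\ge2$, group $p-1$ has mass at least $k$, and each of its packages costs at least $m_p$. Thus $km_p\le c\cdot z^{p-1}$. Summing over the groups gives the lemma. ∎

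These lemmas yield our main result.

**Theorem 2.7** *For every $\varepsilon\in(0,1]$ and every feasible instance of CIP, with any number of goods, the scheme outputs a feasible solution of cost at most $(1+\varepsilon)OPT$. It is deterministic and runs in time $n^{O(h/\varepsilon)}|I|^{O(1)}$, where*

$$
h=\min\{R,\ D\log(2D/\varepsilon)\},\qquad D=\dim_{\kappa\varepsilon}(A).
$$

*In particular, it is a PTAS for DSP with bounded multiplicity, and for $\mathrm{CIP}_\infty$, on every family of instances whose margin dimension is bounded for each $\gamma>0$.*

**Proof:** Consider any round $k$, and let $x^*$ be an optimal solution. If $|x^*|<k$, then $x^*$ is a candidate. Otherwise, let $P$ consist of the first $k$ copies in $x^*$, in the order of the packages. Then $x^*$ is feasible for $LP(P)$. In both cases the cheapest candidate satisfies $c\cdot x\le OPT$.

Any output $y$ satisfies $Ay\ge Ax\ge b$ and $y\le\lceil x\rceil\le d$. By the test in Step (iv), its cost is at most $(1+\varepsilon)OPT$.

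We claim that the scheme stops no later than round $k=\lceil H/\delta\rceil$. This is clear if the vector $x$ of that round is integral. Otherwise $x$ solves some $LP(P)$. No fractional package is more expensive than any of the $k$ copies in $P$, so

$$
km_1\le c\cdot P\le c\cdot\lfloor x\rfloor .
$$

Lemma 2.6 now gives $c\cdot y\le(1+\varepsilon)\,c\cdot x$.

Round $k$ solves at most $(n+1)^k$ linear programs, and examines at most $(n+1)^{3k}$ subsets in each of at most $n$ groups. Since $\lceil H/\delta\rceil=O(h/\varepsilon)$, the time bound follows. ∎

The analysis also bounds the loss in rounding the standard relaxation. For every matrix, this loss is bounded from both sides in terms of the margin dimension.

**Corollary 2.8** *Let $g(A,\varepsilon)$ be the least $g\ge 0$ such that, for all real $x,c\ge0$, there is an integral $y$ with*

$$
\lfloor x\rfloor\le y\le\lceil x\rceil,\qquad Ay\ge Ax,\qquad c\cdot y\le(1+\varepsilon)\,c\cdot x+g\max_ic_i .
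$$

*For $0<\varepsilon\le1/4$ and $D=\dim_{\kappa\varepsilon}(A)$,*

$$
\tfrac\varepsilon2\dim_{4\varepsilon}(A)\ \le\ g(A,\varepsilon)\ \le\ O(D\log(2D/\varepsilon)).
$$

The proof is in Appendix B.

### 2.4 Instances of Bounded Margin Dimension

The following bounds are also proved in Appendix B.

**Lemma 2.9** *Let $\gamma\in(0,1]$.*

*(a) (Approximate rank.) If a real matrix $A'\ge 0$ satisfies $A'\le A\le(1+\gamma/2)A'$ entrywise, then $\dim_\gamma(A)\le\mathrm{rank}(A')$.*

*(b) (Few attributes.) Suppose that $a_{ij}=\sum_{p=1}^r\varphi_{jp}(s_{ip})$, where the $s_{ip}$ are real numbers and the functions $\varphi_{jp}$ are non-negative and non-decreasing. Then $\dim_\gamma(A)\le8r/\gamma^2$.*

*(c) (Ellipsoidal scenarios.) Let $\rho\in(0,1)$. Suppose that the rows are divided into $r$ types, and that for a row $j$ of type $p$,*

$$
a_{ij}=m_{ip}+\langle u_{ip},v_j\rangle,\qquad\|v_j\|_2\le1,\qquad\|u_{ip}\|_2\le(1-\rho)m_{ip},
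$$

*where the vectors lie in a Euclidean space of any dimension. Then $\dim_\gamma(A)\le16r/(\rho\gamma)^2$.*

*(d) (Dense matrices.) If all entries are positive, and the entries of each row are within a factor $B$ of each other, then $\dim_\gamma(A)\le8B^2\ln(R+1)/\gamma^2$.*

Case (b) includes every matrix in which each row is monotone along one of $r$ orderings of the packages.

**Corollary 2.10** *For fixed $r$ and $\rho$, there is a PTAS for CIP with arbitrarily many rows on the matrices in (b), and on the matrices in (c). The attributes and the vectors need not be given.*

## 3 Classes of Unbounded Margin Dimension

Call a class $\mathcal A$ of non-negative integer matrices *closed* if it is preserved by the following operation: delete some columns, and then form any integer matrix whose rows are non-negative real combinations of the resulting rows. In terms of deals, offers may be withdrawn, and demands may be placed on weighted baskets of goods. The matrices of rank at most $r$ form a closed class, and so do the matrices in Lemma 2.9(b).

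Some closure condition is needed for a converse to Theorem 2.7. For example, identity matrices have unbounded margin dimension, but give trivial instances.

**Lemma 3.1** *Let $\mathcal A$ be closed, and suppose that $\dim_\gamma$ is unbounded on $\mathcal A$ for some $\gamma$. Then there is an integer $q\ge0$ such that $\mathcal A$ contains every matrix with entries in $\{q,q+1\}$.*

**Proof:** Let $L=\lceil2/\gamma\rceil$. Every interval of length $\gamma$ in $[0,1]$ contains $[q/L,(q+1)/L]$ for some $q\in\{0,\ldots,L-1\}$. By the pigeonhole principle, there is one $q$ for which matrices in $\mathcal A$ have arbitrarily large sets $S$ of columns on which the projection of $V$ contains $[q/L,(q+1)/L]^S$. Since $V$ is a cone, this projection contains $\{q,q+1\}^S$. The lemma follows from closure. ∎

We use the quasi-linear PCP theorem of Dinur [D-07] in the following form. There are a constant $\zeta>0$ and a polynomial time reduction that maps a 3CNF formula with $N$ clauses to a 3CNF formula with $N'\le N\,\mathrm{polylog}\,N$ clauses. Satisfiable formulas are mapped to satisfiable formulas. If the input is unsatisfiable, then every assignment violates at least $\zeta N'$ clauses of the output.

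**Lemma 3.2** *Fix an integer $q\ge0$ and $0<\varepsilon<\zeta/(20q+8)$. Suppose that CIP with unit costs and entries in $\{q,q+1\}$ has a polynomial time $(1+\varepsilon)$-approximation algorithm, either when all $d_i=1$ or when all $d_i=\infty$. Then 3SAT can be solved in time $2^{\sqrt N\,\mathrm{polylog}\,N}$.*

**Proof:** Apply the above reduction, let $k=\lceil\sqrt{N'}\rceil$, and divide the clauses into $k$ blocks of at most $k$ clauses each.

*The instance.* There is a package of cost 1 for each block and each assignment to the variables of that block which satisfies all its clauses. A *test* assigns to every block one predicate: the constant 0, the constant 1, or a literal over a variable of the block. There is a good for each test. A package contains $q+1$ units of this good if its assignment makes the predicate of its block true, and $q$ units otherwise.

The demand for a test $\tau$ is $qk+e(\tau)$. Here $e(\tau)$ is the minimum, over all assignments to all variables, of the number of blocks whose predicate is true. It can be computed one variable at a time. There are at most $k8^k$ packages and $(6k+2)^k$ goods, so the instance is built in time $2^{O(k\log k)}$.

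*Satisfiable formulas.* The $k$ restrictions of a satisfying assignment to the blocks form a feasible solution. Hence $OPT\le k$.

*Solutions of small cost.* Consider a feasible solution with at most $(1+\varepsilon)k$ copies. Let $u$ be the number of blocks from which it takes no package. The test that assigns 1 to these blocks and 0 to the others gives

$$
q(1+\varepsilon)k\ge qk+u,\qquad\text{that is,}\qquad u\le q\varepsilon k .
$$

From each of the other blocks choose one purchased copy as its *representative*. At most $\varepsilon k+u$ purchased copies are not representatives.

Two representatives *conflict* if they disagree on a variable. Take a maximal collection of disjoint conflicting pairs, and let $t$ be its size. Define a test as follows. For each pair, choose a variable on which it disagrees, and give each of its two blocks the literal of that variable which its representative falsifies. Give all other blocks the constant 0.

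The two literals of a pair are opposite, so the demand of this test is $qk+t$. No representative makes its predicate true. Hence

$$
q(1+\varepsilon)k+\varepsilon k+u\ge qk+t,\qquad\text{and so}\qquad t\le(2q+1)\varepsilon k .
$$

The unpaired representatives are pairwise consistent, and therefore extend to an assignment to all variables. This assignment satisfies all blocks except at most $u+2t\le(5q+2)\varepsilon k$. Since $k^2\le4N'$, it violates at most $(20q+8)\varepsilon N'<\zeta N'$ clauses. Thus the original formula is satisfiable.

It follows that the formula is satisfiable if and only if the instance is feasible and the approximation algorithm returns a solution of cost at most $(1+\varepsilon)k$. The total time is $2^{O(k\log k)}=2^{\sqrt N\,\mathrm{polylog}\,N}$. ∎

Theorem 2.7 and these two lemmas give the characterization.

**Theorem 3.3** *Assume that 3SAT with $N$ clauses cannot be solved in time $2^{\sqrt N\,\mathrm{polylog}\,N}$. Let $\mathcal A$ be a closed class. Then CIP restricted to matrices in $\mathcal A$ has a PTAS if and only if*

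$$
\sup_{A\in\mathcal A}\dim_\gamma(A)<\infty\qquad\text{for every }\gamma\in(0,1].
$$

*The same holds for $\mathrm{CIP}_\infty$. The "if" direction needs neither closure nor the assumption on 3SAT.*

We do not use the Exponential Time Hypothesis, whose refutation was announced in 2026. Our assumption follows from the hypothesis that 3SAT has no $2^{O(N^{1-\alpha})}$-time algorithm for any $\alpha>0$, which is considered as a replacement in [MIT-26]. An NP-hardness proof is unlikely for the classes in Lemma 3.2 with $q\ge1$: by Theorem 2.7 and Lemma 2.9(d), they have a quasi-polynomial time approximation scheme.

## A Deal Splitting with Many Goods: An Example

Let $R=n$ and $a_{ij}=2\min\{i,j\}$. This matrix is non-singular. It has the form of Lemma 2.9(b) with a single attribute, so $\dim_\gamma(A)\le8/\gamma^2$ for every $n$.

Take $d=\mathbf 1$, $b=\frac12A\mathbf 1$ and $c=A^T\mathbf 1$. Every feasible $x$ has $c\cdot x=|Ax|\ge|b|$, with equality only if $Ax=b$. Hence the unique optimum of the linear relaxation is $x=\frac12\mathbf 1$. Each package costs only an $O(1/n)$ fraction of this optimum, yet rounding up all fractional variables doubles the cost. By Corollary 2.8, for every fixed $\varepsilon$ the same point has a feasible rounding of cost at most $(1+\varepsilon+O(1/n))\,c\cdot x$.

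## B Some Proofs

**Proof of Corollary 2.8:** For the upper bound, apply Lemma 2.6 with $k=\lceil H/\delta\rceil$. We have $c\cdot z\le c\cdot x$ and $\varepsilon k\le5H+1$.

For the lower bound, let $S$ be a largest $4\varepsilon$-free set, with cube $\prod_i[\theta_i,\theta_i+4\varepsilon]$. Let $x=\frac12\mathbf 1_S$. Let $c_i=\theta_i+2\varepsilon\le1$ on $S$, and $c_i=0$ elsewhere.

Suppose that $Y\subseteq S$ and $A\mathbf 1_Y\ge Ax$. Then every $f\in V$ satisfies $f(Y)\ge f(S\setminus Y)$. Choose $f\in V$ with $f_i=c_i-2\varepsilon$ on $Y$ and $f_i=c_i+2\varepsilon$ on $S\setminus Y$. We get $c(Y)-c(S\setminus Y)\ge2\varepsilon|S|$. Since $c\cdot x=c(S)/2\le|S|/2$,

$$
c(Y)\ge c\cdot x+\varepsilon|S|\ge(1+\varepsilon)\,c\cdot x+\varepsilon|S|/2 .\qquad ∎
$$

**Proof of Lemma 2.9:** Let $S$ be a $\gamma$-free set of size $s\ge1$, with cube $\prod_i[\theta_i,\theta_i+\gamma]$. We restrict all vectors to $S$.

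(a) For $T\subseteq S$, choose $w\ge0$ such that $A^Tw$ equals $\theta_i+\gamma$ on $T$ and $\theta_i$ on $S\setminus T$. Then $(A')^Tw$ is at most $\theta_i$ on $S\setminus T$. On $T$ it is at least $(\theta_i+\gamma)/(1+\gamma/2)\ge\theta_i+\gamma/2$, because $\theta_i+\gamma\le1$. Lemma 2.1 does not use integrality, so $S$ is $\gamma/2$-free for $A'$. Hence $s\le\mathrm{rank}(A')$.

For the other parts, let $Q$ be the intersection of $[0,1]^S$ with the projection of $V$, and let $\xi\in\{-1,1\}^S$ be uniformly random. The corner of the cube in direction $\xi$ has inner product $\xi\cdot(\theta+\frac\gamma2\mathbf 1)+\gamma s/2$ with $\xi$. Put $\lambda=\gamma/4$. Since $|f|\le s$ on $Q$, we obtain

$$
\mathbb E\sup_{f\in Q}\xi\cdot f\ge\frac{\gamma s}2,\qquad\qquad\mathbb E\sup_{f\in Q}(\xi\cdot f-\lambda|f|)\ge\frac{\gamma s}4 . \tag{4}
$$

(b) Every $f\in Q$ is a sum $f^1+\cdots+f^r$, where $f^p\in[0,1]^S$ is non-increasing when the packages are listed by non-increasing $s_{ip}$. Thus $f^p$ is a convex combination of indicator vectors of prefixes of this list, including the empty prefix. Numbering the signs along the list, we get

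$$
\xi\cdot f^p-\lambda|f^p|\le W_p:=\max_{0\le t\le s}(\xi_1+\cdots+\xi_t-\lambda t).
$$

Since $\cosh(2\lambda)\le e^{2\lambda^2}$, the sequence $\exp(2\lambda(\xi_1+\cdots+\xi_t-\lambda t))$ is a non-negative supermartingale that starts at 1. Hence $\Pr[W_p\ge a]\le e^{-2\lambda a}$ for all $a\ge0$, and $\mathbb EW_p\le1/(2\lambda)=2/\gamma$. By (4), $\gamma s/4\le2r/\gamma$.

(c) Every $f\in Q$ is a sum $f^1+\cdots+f^r$, where $f^p\in[0,1]^S$ is a non-negative combination of the rows of type $p$. Fix $p$, and omit it from $m_{ip}$ and $u_{ip}$. If all $m_i$ vanish on $S$, then $f^p=0$. Otherwise, rescale the $m_i$ and $u_i$ by a common factor so that $\max_{i\in S}m_i=1$.

We can write $f^p_i=tm_i+\langle u_i,v\rangle$ with $\|v\|_2\le t$. Then $f^p_i\ge\rho tm_i$, and so $t\le1/\rho$. Let

$$
Z=\Big|\sum_i\xi_im_i\Big|+\Big\|\sum_i\xi_iu_i\Big\|_2 .
$$

We have $\mathbb EZ^2\le4\sum_im_i^2\le4|m|$. Using $Z-a\le Z^2/(4a)$ for $a>0$, we get

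$$
\xi\cdot f^p-\lambda|f^p|\le t\,(Z-\lambda\rho|m|)\le\frac{Z^2}{4\lambda\rho^2|m|}.
$$

The right side does not depend on $f^p$, and its expectation is at most $1/(\lambda\rho^2)$. By (4), $\gamma s/4\le4r/(\gamma\rho^2)$.

(d) Scale the rows so that their entries lie in $[1,B]$. Since every $f\in Q$ has entries at most 1, it is a convex combination of the $R$ scaled rows and the zero vector. By (1) and (4), $\gamma s/2\le B\sqrt{2s\ln(R+1)}$. ∎
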